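# Counts and Means Do Not Suffice for Root-T Bandit Regret against Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard algorithms for stochastic multiarmed bandits are *count-based*: the distribution of the next action depends only on how often each arm was played and on how much it paid. Algorithms for adversarial bandits also use the order of the observations. We ask whether this is necessary, allowing arbitrary dependence on the counts, fresh randomization in every round, and knowledge of the horizon $T$. With two arms, every count-based algorithm has linear pseudo-regret against an adaptive adversary, who sees past actions but not the current one. With three or more arms this is false: we construct a count-based algorithm with polynomially sublinear regret. However, the root-$T$ rate is out of reach for every number of arms, since an adaptive adversary can force regret $T^{0.51}$ for large $T$. Against an oblivious adversary we prove linear regret for two-armed count-based algorithms that are monotone in the rewards. The general oblivious case remains open.

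## 1. Introduction

Stochastic and adversarial bandit algorithms remember different things. On binary rewards, UCB1 (Auer et al., 2002a), KL-UCB (Cappé et al., 2013) and Thompson sampling (Thompson, 1933) keep the number of plays and the total reward of each arm. So does every rule that acts on the posterior of an i.i.d. model, whatever the prior. EXP3 (Auer et al., 2002b) keeps importance-weighted sums, which depend on the order of the observations.

Seldin & Slivkins (2014) obtained one algorithm for both regimes by starting from EXP3. They noted that deterministic algorithms fail against an adversary, and that there was no corresponding theory for randomized stochastic algorithms. Other algorithms for both regimes, such as those of Bubeck & Slivkins (2012) and Zimmert & Seldin (2021), also keep order-dependent statistics. Could one have started from the stochastic side, with a sufficiently clever randomized function of the counts?

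Against an adaptive adversary the answer is no. With two arms every such function has linear regret, and with any number of arms its regret is polynomially larger than $\sqrt T$. Tsallis-INF has regret $O(\sqrt{KT})$ against the same adversary (Zimmert & Seldin, 2021). We also show that the linear bound is special to two arms. Given a third arm, an algorithm can use its own counts as a memory.

The closest work is by Xu et al. (2021). They single out this class of algorithms, attack it by corrupting an initial stretch of a stochastic game, and state that every member can be driven to linear regret. Their attack defeats UCB, $\varepsilon$-greedy and Thompson sampling. But no attack of this form covers the whole class as defined here. Theorem 5 gives a two-armed member that recovers from any initial stretch, and Theorem 3 shows that with more arms linear regret can be avoided altogether. Zimmert & Seldin (2021) exhibit a failure of Thompson sampling experimentally. Jun et al. (2018) study a stronger attacker, who sees the current action. Gore & Kalyanakrishnan (2026) prove limitations of a narrower class of index policies in the stochastic regime.

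The obstruction comes from bandit feedback. With full information cumulative rewards suffice, and Thompson sampling has adversarial guarantees (Lewi et al., 2020; Terenin & Negrea, 2025). The bandit algorithms of Xu & Zeevi (2023) and Zimmert & Marinov (2024) replace the usual importance-weighted estimates by other updates, which still depend on the order. Our lower bounds are close in spirit to the theorem of Robins & Ritov (1997) on estimators that ignore the sampling probabilities.

The proof for two arms rests on the fact that two runs of a count-based algorithm on the same reward sequences cannot cross. To turn this into a regret bound we borrow three standard tools of analysis: inf-convolution (see Crandall et al., 1992), a Calderón–Zygmund stopping argument (see Stein, 1970), and the integration by parts behind Korn's inequality.

## 2. Problem Setting

There are $K\ge2$ arms and $T$ rounds. In round $t$ the environment fixes rewards $r_t^a\in[0,1]$. The algorithm plays $A_t$ and observes only $r_t^{A_t}$. By *regret* we mean the pseudo-regret
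$$\max_a\ \mathbb E\sum_{t=1}^T\big(r_t^a-r_t^{A_t}\big).$$

**Adversarial regime.** An *adaptive* adversary knows the algorithm and chooses $r_t$ after seeing $A_1,\dots,A_{t-1}$. We write $R_T$ for the largest regret it can force. An *oblivious* adversary fixes all rewards in advance.

**Stochastic regime.** The reward vectors are i.i.d.

**Count-based algorithms.** Let $N_t(a)$ be the number of plays of arm $a$ in the first $t$ rounds, and let $S_t(a)$ be the reward collected from it. An algorithm is *count-based* if $A_{t+1}$ is drawn, with fresh randomness, from a distribution $\pi$ that is a function of $(N_t(a),S_t(a))_{a\le K}$. The function is arbitrary and may depend on $T$. Note that the counts determine $t$.

This restriction costs nothing on stochastic Bernoulli instances, where the counts are sufficient statistics. Averaging any algorithm over the histories with given counts yields a count-based algorithm with the same regret on every such instance.

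Our lower bounds use only rewards in $\{0,1\}$. They therefore also cover algorithms that use the full empirical distribution of each arm.

**Notation.** The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. The Euclidean norm is $\|\cdot\|$, and $|v|$ is the sum of the coordinates of a non-negative vector $v$.

## 3. Main Results

### Two Arms

**Theorem 1.** *There is $c>0$ such that, for $K=2$ and every $T$, every count-based algorithm has regret $R_T\ge cT$ against an adaptive adversary.*

No continuity, symmetry or index structure is assumed. In particular, no prior on pairs of Bernoulli means makes Thompson sampling robust, even if the prior is correlated and tuned to $T$.

### Any Number of Arms

**Theorem 2.** *There is $T_0$ such that, for every $K\ge2$ and $T\ge T_0$, every count-based algorithm has regret $R_T>T^{0.51}$ against an adaptive adversary.*

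The next theorem shows that the exponent cannot be raised to one.

**Theorem 3.** *For every $K\ge3$ and known $T$ there is a count-based algorithm with $R_T\le C_K\,T^{1-1/(100K)}$, where $C_K$ depends only on $K$.*

### Oblivious Adversary

Call a two-armed count-based algorithm *monotone* if, for fixed numbers of plays, the probability of arm 1 is non-decreasing in $S(1)$ and non-increasing in $S(2)$. Examples are $\varepsilon$-greedy and Thompson sampling with independent Beta priors.

**Theorem 4.** *There is $c>0$ such that, for every $T$, every monotone two-armed count-based algorithm has regret at least $cT$ on some fixed binary reward sequence.*

### Stochastic Regime with a Contaminated Beginning

Finally, Theorem 1 cannot be proved by misleading the algorithm once and then leaving it alone.

**Algorithm 1.** Let $q=\lceil T^{1/4}\rceil$ and $W=N(1)-N(2)+(S(1)-S(2))/q$. In epoch $j=0,1,\dots$:

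1. For $2q^2$ rounds, alternate between the two arms.
2. For $q^3$ rounds, play arm 1 if $(-1)^j\sin(\pi W/q^3)>0$, and arm 2 otherwise.

**Theorem 5.** *Algorithm 1 is count-based. If the first $\tau$ rounds are arbitrary and the remaining rounds are stochastic, its regret over the remaining rounds is $O(T^{3/4})$, uniformly in $\tau$ and in the reward distributions.*

## 4. Proofs

For Theorems 1 and 2 the rewards are binary. A *state* $z$ lists the numbers of zeros and ones observed on each arm. We write $z+e_{b,r}$ for the state after reward $r$ is observed on arm $b$.

Let $u_a(z)$ be the largest expected regret against arm $a$ that an adaptive adversary can force in the remaining $T-|z|$ rounds, starting from $z$. Set $u_a(z)=0$ for $|z|\ge T$. Then $u_a\ge0$ and $u_a(0)\le R_T$. For $|z|<T$ and every $r\in\{0,1\}^K$,
$$u_a(z)\ \ge\ \sum_b\pi_b(z)\big(r^a-r^b+u_a(z+e_{b,r^b})\big).\tag{1}$$
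We often average (1) over a random $r$.

### Two Arms

We fix small absolute constants $\kappa\le1/100$ and $\theta$, with $\theta$ a power of two. We then choose $\gamma,\eta,\delta>0$ in this order, each sufficiently small in terms of the earlier ones. The constants $c,C$ and those in $O(\cdot)$ depend on none of these five.

A single round forces regret $1/2$, which settles bounded $T$. It therefore suffices to derive a contradiction from
$$R_T\le\delta^2T,\qquad T\ge\delta^{-2}.$$

Write $z=(x,y)$, where $x,y\in\mathbb N^2$ count the zeros and ones of arms 1 and 2. Let $e_0,e_1$ be the corresponding unit vectors, and put $\vec\mu=(1-\mu)e_0+\mu e_1$. Define
$$f(x,y)=\min_{y'\in\mathbb N^2}\big\{u_1(x,y')+\kappa\|y'-y\|\big\},\qquad g(x,y)=\min_{x'\in\mathbb N^2}\big\{u_2(x',y)+\kappa\|x'-x\|\big\}.$$
We call the minimizers *anchors*. In $f$ the argument $x$ is a lattice point and $y$ may be real, and $f$ is $\kappa$-Lipschitz in $y$. Every statement about $f$ has a mirror image for $g$.

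The first two lemmas show that $f$ hardly depends on $x$. Write $|\nabla h(x)|=\sum_i|h(x+e_i)-h(x)|$.

**Lemma 6.** *Fix $y$ and let $h=f(\cdot,y)$.*

*(a) $h(x)\ge h(x+e_1)$ and $h(x)\ge\frac12h(x+e_0)+\frac12h(x+e_1)$.*

*(b) If $0\le i\le j$ and $h\ge m$ on $x+[0,2j]^2$, then $h(x+ie_0+je_1)-m\le2(h(x)-m)$.*

*(c) Let $X$ be an $n\times n$ lattice square whose concentric dilate $25X$ lies in $\mathbb N^2$. Then $\max_Xh-\min_Xh\le\frac Cn\sum_{25X}|\nabla h|$.*

*Proof.* (a) Let $y'$ be an anchor. If $|x|+|y'|\ge T$, the claim is immediate. Otherwise apply (1) at $(x,y')$ with $r^2=0$ and $r^1$ Bernoulli with mean $\mu\in\{\frac12,1\}$. Minimality gives $u_1(x,y'+e_0)\ge u_1(x,y')-\kappa$. Hence
$$\pi_1\big(u_1(x,y')-\mathbb E\,u_1(x+e_{r^1},y')\big)\ge\pi_2(\mu-\kappa).$$
So $\pi_1>0$ and the bracket is non-negative. Adding $\kappa\|y'-y\|$ to both of its terms proves (a).

(b) Run a fair walk with steps $e_0,e_1$ from $x$. Stop when it has made $i$ steps $e_0$, or $2i$ steps in all. By (a), $h$ is a supermartingale along the walk. With probability at least $1/2$ the walk makes $i$ steps $e_0$. It has then made at most $j$ steps $e_1$, so its final value is at least $h(x+ie_0+je_1)$.

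(c) Let $\bar h$ be the mean of $h$ on $25X$ and $E=n^{-2}\sum_{25X}|h-\bar h|$. The discrete Poincaré inequality gives $E\le\frac Cn\sum_{25X}|\nabla h|$.

Take $x$ within sup-distance $10n$ of $X$. Make $s$ fair steps and then $s'$ steps $e_1$, with $s,s'$ independent and uniform on $\{0,\dots,n-1\}$. Each endpoint has probability at most $2/n^2$, so $h(x)\ge\bar h-2E$ by (a).

Some $x^-\in X-ne_0-3ne_1$ has $h(x^-)\le\bar h+E$. Applying (b) at $x^-$ gives $h\le\bar h+4E$ on $X$. □

Let $L$ be a power of two in $(T/200,T/100]$. Put
$$\Omega=\big([2L,3L)\times[6L,7L)\big)^2,\qquad\Omega^+=\big([L,4L)\times[5L,8L)\big)^2.$$
All states in $\Omega^+$ have $|z|<T$. Define a measure on $\mathbb R^4$ by
$$D(A)=\sum_x\int\mathbb 1_A\,|\nabla_xf|\,dy+\sum_y\int\mathbb 1_A\,|\nabla_yg|\,dx.$$

**Lemma 7.** *On the closure of $\Omega^+$ we have $0\le f,g\le C\delta L$. Moreover, $D(\Omega^+)\le C\delta L^4$.*

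*Proof.* Fix a lattice point $(x,y)$ in the closure and write $y=t\vec\mu$. Play $t$ rounds with Bernoulli means $(\mu-\delta,\mu)$, and let $(X,Y)$ be the resulting state. By (1),
$$\delta\,\mathbb E|X|\le R_T,\qquad\mathbb E\,u_1(X,Y)\le R_T+\delta T.$$
Also $\mathbb E\|Y-y\|\le\mathbb E|X|+\sqrt T\le2\delta T$. So some $x^-$ satisfies $|x^-|+f(x^-,y)\le5\delta T\le L$. Lemma 6(b) with $m=0$ gives $f(x,y)\le10\delta T$. The Lipschitz property extends the bound to real $y$.

Put $\alpha_i=f(x,y)-f(x+e_i,y)$. Lemma 6(a) gives $\alpha_1\ge0$ and $\alpha_0\ge-\alpha_1$. Thus $|\nabla_xf|\le3\alpha_1+\alpha_0$, and the sum over $x$ telescopes. □

A *cube* is a half-open dyadic subcube $Q$ of $\Omega$ with side $1\le k\le\theta L$. Let $Q^*$ be the set of points within sup-distance $3000k$ of $Q$. For small $\theta$ we have $25Q^*\subset\Omega^+$. Call $Q$:

- *tame* if, at every point of $Q^*$, every anchor of $f$ is within distance $20k$ of $y$, and every anchor of $g$ is within distance $20k$ of $x$;
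- *quiet* if, within $Q^*$, changing $x$ changes $f$ by at most $\eta k$, and changing $y$ changes $g$ by at most $\eta k$;
- *good* if it is tame and quiet.

By Lemma 7 the cubes of side $\theta L$ are good.

Suppose $Q$ is not quiet, say because of $f(\cdot,y)$. The oscillation of $f(\cdot,y'')$ then exceeds $\eta k/2$ whenever $\|y''-y\|\le\eta k$. Lemma 6(c) gives $D(25Q^*)\ge c\eta^3k^4$. By the Vitali covering lemma,
$$\text{the union of the cubes that are not quiet has volume at most }C\eta^{-3}\delta L^4.\tag{2}$$

The next lemma is the crossing argument.

**Lemma 8.** *Let $P$ be a good cube of side $k$. Fix a lattice point $(\bar x,\bar y)\in P$ and put $F=f(\bar x,\cdot)$, $G=g(\cdot,\bar y)$.*

*(a) $k\ge1/(20\eta)$.*

*(b) Let $(x,y)$ lie in the closure of $P$, let $1\le n\le k$ be an integer, and let $\mu_1,\mu_2\in[0,\frac13]$. Suppose that for $0\le s\le n$,*
$$\begin{aligned}(\mu_1-\mu_2)s+F(y+s\vec\mu_2)-F(y)&\ge\gamma s,\\(\mu_2-\mu_1)s+G(x+s\vec\mu_1)-G(x)&\ge\gamma s.\end{aligned}\tag{3}$$
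*Then $\gamma n/2\le4\eta k+2\sqrt n$.*

*Proof.* We start with (b). Put $x^-=\lfloor x\rfloor-40ke_0-2000ke_1$, and define $y^-$ likewise. Let $y'$ be an anchor of $f$ at $(x^-,y)$, and $x'$ an anchor of $g$ at $(x,y^-)$. By tameness, $x'-x^-=ie_0+je_1$ with $20k\le i\le61k$ and $1980k\le j\le2021k$.

We build a random tape of rewards for arm 1. Its *head* has length $i+j$. It consists of fair bits until $i$ zeros have appeared, and of ones afterwards. By Markov's inequality, the head leads exactly from $x^-$ to $x'$ with probability at least $0.9$. The *tail* consists of $n$ independent bits of mean $\mu_1$. Independently, build a tape for arm 2 in the same way, with a head aimed from $y^-$ to $y'$ and a tail of mean $\mu_2$.

For each state draw one action from $\pi$, independently. Use these actions in two runs.

- Run 1 starts at $(x^-,y')$. It reads the whole of tape 1 and the tail of tape 2.
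- Run 2 starts at $(x',y^-)$. It reads the tail of tape 1 and the whole of tape 2.

A run reads one entry of a tape whenever it plays that arm, and stops when either tape ends. It never revisits a state, so it follows the law of the algorithm. Both runs stay in $P^*$. Let $J$ be the number of plays of arm 2 in run 1, and $I$ the number of plays of arm 1 in run 2.

Suppose both heads hit their targets. Measure positions on the tapes from the starts of the tails. A pair of positions then represents the same state in both runs. The runs are monotone lattice paths, starting on the negative horizontal and negative vertical axes, respectively. If $I,J<n$, they end at $(n,J)$ and $(I,n)$, so they share a vertex. From that vertex on they coincide, a contradiction. Therefore
$$\mathbb E[I+J]\ge n/2.\tag{4}$$

In run 1 the next entry of tape 1 always has conditional mean at least $\mu_1$. By (1), the value of $u_1$ plus $(\mu_1-\mu_2)$ times the number of plays of arm 2 is a supermartingale. Let $(x'',y'+v)$ be the final state. The definition of $f$ gives
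$$u_1(x'',y'+v)\ge f(x'',y+v)-\kappa\|y'-y\|,\qquad u_1(x^-,y')=f(x^-,y)-\kappa\|y'-y\|.$$
Since $P$ is quiet,
$$\mathbb E\big[(\mu_1-\mu_2)J+F(y+v)-F(y)\big]\le2\eta k.\tag{5}$$
Optional stopping gives $\mathbb E\|v-J\vec\mu_2\|\le\sqrt n$. So (3) implies $\gamma\,\mathbb EJ\le2\eta k+\sqrt n$. The same holds for $I$, and (4) proves (b).

For (a), take $n=1$ and any $(x,y)\in P$. In run 1 let the tails of tapes 1 and 2 be $1$ and $0$. In run 2 let them be $0$ and $1$. If both heads hit and $I=J=0$, the runs take different actions at $(x',y')$. So (4) still holds. Inequality (5) holds with $1/2$ in place of $\mu_1-\mu_2$, which gives $\mathbb EJ\le5\eta k$. Likewise $\mathbb EI\le5\eta k$. □

Start from the cubes of side $\theta L$ and keep subdividing every good cube. By Lemma 8(a) this ends with a partition of $\Omega$ into *leaves*. Each leaf is not good, has a good parent, and has side $k\ge1/(40\eta)$.

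For a leaf and $i\in\{0,1\}$, let $\xi_i$ be the average of $f(x,y+e_i)-f(x,y)$ over its lattice points. Let $\zeta_i$ be the average of $g(x+e_i,y)-g(x,y)$. Both lie in $[-\kappa,\kappa]$. Write $\langle\cdot\rangle$ for the volume-weighted average over leaves, and put $\mathcal E=\langle\|\xi\|^2+\|\zeta\|^2\rangle$.

**Lemma 9.**

*(a) In every leaf, $(\xi+\zeta)\cdot\vec\mu\le7\gamma+\|\xi\|^2+\|\zeta\|^2$ for $\mu\in\{\frac18,\frac14\}$.*

*(b) $|\langle\xi\cdot\zeta\rangle|\le C\eta$.*

*(c) $\mathcal E\ge c\kappa^2$.*

*Proof.* For a leaf $X\times Y$ of side $k$, take $F,G$ from Lemma 8 applied to its parent. Telescoping along lines parallel to $e_i$ and using quietness shows that $\xi$ is the average of $\nabla F$ over $Y$, up to $O(\eta+1/k)=O(\eta)$.

(a) We claim that no $\mu_1,\mu_2\in[0,\frac13]$ satisfy both
$$\mu_1-\mu_2+\xi\cdot\vec\mu_2\ge3\gamma\quad\text{and}\quad\mu_2-\mu_1+\zeta\cdot\vec\mu_1\ge3\gamma.\tag{6}$$
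Suppose the first inequality holds, and put $\Phi(y)=F(y)+(\mu_1-\mu_2-\gamma)|y|$. The derivative of $\Phi$ along $\vec\mu_2$ is at most $1/2$, and its average over $Y$ is at least $\gamma$. So $\Phi$ increases by at least $\gamma k/2$ along some chord of $Y$ in this direction. Let $y$ minimize $\Phi$ on that chord. The chord then contains $y+s\vec\mu_2$ for $0\le s\le\gamma k$, and the first line of (3) holds for these $s$.

The second inequality of (6) similarly supplies $x$. Lemma 8(b) with $n=\lfloor\gamma k\rfloor$ gives $\gamma n/2\le8\eta k+2\sqrt n$. Since $k\ge1/(40\eta)$, this is false for small $\eta$, and the claim follows.

Now take $\mu_2=\mu$ and $\mu_1=\mu-\xi\cdot\vec\mu+3\gamma$. The first inequality of (6) holds, so the second fails. This gives
$$(\xi+\zeta)\cdot\vec\mu\le6\gamma+\sqrt2\,\|\zeta\|\,(\|\xi\|+3\gamma),$$
which implies (a).

(b) Fix $i$ and integer values of $x_{1-i},y_{1-i}$. The leaves cut the resulting plane section of $\Omega$ into squares. For a lattice square define
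$$\Lambda=\sum\tfrac12\big(f(z)+f(z')\big)\big(g(z')-g(z)\big),$$
where $z\to z'$ runs clockwise over the unit edges of its boundary in the $(x_i,y_i)$-plane. Interior edges cancel, so $\Lambda$ is additive over the tiling. It is unchanged by adding constants to $f$ or $g$.

Consider the square of a leaf, and normalize $f$ to vanish at a corner. On a side where $x_i$ varies, $f$ is constant up to $O(\eta k)$ and $g$ has total variation at most $k$. On a side where $y_i$ varies the roles are reversed, and summation by parts bounds its contribution by $O(\eta k^2)$. Hence
$$\Lambda=\Delta F\,\Delta G+O(\eta k^2),$$
where $\Delta F$ and $\Delta G$ are the increments across the square. The first depends only on $y_{1-i}$ and the second only on $x_{1-i}$. Summing over the $k^2$ sections of the leaf gives $k^4\xi_i\zeta_i+O(\eta k^4)$.

For a whole section of $\Omega$, the same estimates and Lemma 7 give $\Lambda=O(\delta L^2)$. Additivity proves (b).

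(c) Call a leaf *steep* if $\max\{\|\xi\|,\|\zeta\|\}\ge\kappa/2$. Let $Q$ be a quiet leaf of side $k$. It is not tame. By symmetry, assume that $f$ has an anchor $y'$ at $(x,y)\in Q^*$ with $\|y-y'\|>20k$.

Let $\nu$ be the unit vector from $y'$ to $y$, and put $y^\circ=y-10k\nu$. For all $w$,
$$f(x,y)-\kappa\|y-w\|\le f(x,w)\le u_1(x,y')+\kappa\|w-y'\|.$$
The two bounds agree at $w=y^\circ$. So $y'$ is also an anchor at $(x,y^\circ)$, at distance more than $10k$. Expanding the two norms gives
$$\big|f(x,y^\circ+v)-f(x,y^\circ)-\kappa\,\nu\cdot v\big|\le\kappa\|v\|^2/(20k).\tag{7}$$

Suppose $(x,y^\circ)\in\Omega$, and let $Q'$ be its leaf, of side $k'$. The parent of $Q'$ is tame, so $k'>k/4$. If $k'\le k$, then (7) and quietness give $|\xi_i-\kappa\nu_i|\le\kappa/5+4\eta$ in $Q'$, so $Q'$ is steep. Otherwise $k'\ge2k$. In that case, if $Q'$ is quiet, we repeat the argument from $Q'$.

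Each step moves by at most $C$ times the current side, and the side at least doubles at each repetition. So every leaf lies within distance $C\theta L$ of the boundary of $\Omega$, or in the $C$-fold dilate of a leaf that is steep or not quiet. For small $\theta$, leaves of these two kinds therefore have total volume at least $cL^4$. By (2), so do the steep leaves alone. □

*Proof of Theorem 1.* Telescoping and Lemma 7 give $\langle\xi\rangle,\langle\zeta\rangle=O(\delta)$. Lemma 9(a) bounds the positive part of $(\xi+\zeta)\cdot\vec\mu$, and hence also its average absolute value. The two vectors $\vec\mu$ form a basis, so
$$\langle\|\xi+\zeta\|\rangle\le C(\gamma+\mathcal E).$$
Since $\|\xi+\zeta\|\le3\kappa$, Lemma 9(b) gives
$$\mathcal E=\langle\|\xi+\zeta\|^2\rangle-2\langle\xi\cdot\zeta\rangle\le C\kappa(\gamma+\mathcal E)+C\eta.$$
For small $\kappa$ this implies $\mathcal E\le2\gamma$. For small $\gamma$ that contradicts Lemma 9(c). □

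### Any Number of Arms: Lower Bound

With more arms two runs can pass each other, so we argue differently. We show that a certain combination of $u_1$ and $u_2$ must be both curved and nearly affine. Suppose $R_T\le R:=T^{0.51}$, and put
$$\delta=2R/T,\qquad m=\lceil T^{0.021}\rceil,\qquad k=10\lceil T^{0.05}\rceil,\qquad n=k^2/100.$$
As $T\to\infty$,
$$m^2/k\to0,\qquad m^6k^7\delta\to0,\qquad m/(R\delta)\to\infty.\tag{8}$$

For $a\in\{1,2\}$ let $w_a(z)=R+u_a(z)+\delta|z|$, and let $z^\circ$ minimize $w_1w_2$. Comparison with the initial state gives $|z^\circ|\le T/2$ and $w_a(z^\circ)\in[R,4R]$.

Let $\lambda_1,\lambda_2$ be proportional to $1/w_1(z^\circ),1/w_2(z^\circ)$ and sum to one. Both are at least $1/5$. Put $\lambda_b=0$ for $b>2$, and
$$U_a=w_a-w_a(z^\circ),\qquad V=\lambda_1U_1+\lambda_2U_2.$$
With $\alpha_a=U_a/w_a(z^\circ)$, minimality says $(1+\alpha_1)(1+\alpha_2)\ge1$. Hence $\alpha_1+\alpha_2\ge\alpha_1^2/(1+\alpha_1)$, and at every state
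$$V\ge c\min\{U_1^2/R,\ R\}.\tag{9}$$

In the *fair game*, arms 1 and 2 pay independent fair bits and all other arms pay zero. Let $z'$ be the state following $z$ in this game, and put
$$\sigma(z)=V(z)+\delta-\mathbb EV(z').$$
This equals $(1-\pi_1-\pi_2)/2$ plus the $\lambda$-weighted average slack in (1) over the four reward vectors. So each of these slacks is $O(\sigma)$, as is $1-\pi_1-\pi_2$.

Write $\nabla_bu(z)=u(z+e_{b,1})-u(z+e_{b,0})$. Subtracting slacks gives, for $\{a,b\}=\{1,2\}$,
$$1-\pi_a+\pi_a\nabla_au_a=O(\sigma),\qquad\pi_a(\nabla_au_b-1)=O(\sigma).\tag{10}$$
Combining these with weights $\lambda_a,\lambda_b$ gives $\lambda_a-\pi_a+\pi_a\nabla_aV=O(\sigma)$. Since $V\ge0$, we have $\pi_a|\nabla_aV|\le2\,\mathbb EV(z')$. Therefore
$$\|\pi(z)-\lambda\|_1\le C(V(z)+\delta).\tag{11}$$

Let $N^\circ,S^\circ\in\mathbb N^2$ be the plays and rewards of arms 1 and 2 in $z^\circ$. The box $B(N,r)$ consists of the states in which:

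- these two arms have plays $N$;
- their rewards $(i,j)$ are within sup-distance $r$ of the center $S^\circ+(N-N^\circ)/2$;
- the other arms are as in $z^\circ$.

Let $B^-(N,r)$ be the union of $B(N',r+5)$ over $N'-N\in\{(-1,0),(0,-1),(-2,1),(1,-2)\}$. In our application all points of these boxes are valid states with $|z|<T$.

**Lemma 10.** *Let $r\ge10$ and suppose $V+\delta$ is at most a small absolute constant on $B^-(N,r)$. Put*
$$\bar\varepsilon=r^{-2}\sum_{B^-(N,r)}\big(\sigma+(V+\delta)^2\big).$$
*On $B(N,r)$, each $U_a$ differs from an affine function of $(i,j)$ by at most $Cr\bar\varepsilon$ in mean absolute value. For $U_1$ this function has slope one in $j$.*

*Proof.* By (11), $\pi_1,\pi_2\ge1/10$ on $B^-(N,r)$. By (10), $\nabla_au_a=1-1/\pi_a+O(\sigma)$. Expanding $1/\pi_a$ around $\lambda_a$ shows that $\lambda_1^2\nabla_1u_1+\lambda_2^2\nabla_2u_2$ is constant up to $O(\sigma+(V+\delta)^2)$.

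Let $\phi(i,j)=u_1-j$, evaluated at plays $N$. Let $\psi(i,j)=u_2-i$, evaluated at plays $N+(-1,1)$. In terms of forward differences,
$$\partial_j\phi=O(\varepsilon),\qquad\partial_i\psi=O(\varepsilon),\qquad\lambda_1^2\partial_i\phi+\lambda_2^2\partial_j\psi=\text{const}+O(\varepsilon).$$
Here $\varepsilon(i,j)$ sums $\sigma+(V+\delta)^2$ over the states of $B^-(N,r)$ with rewards $(i,j)$.

Take a tent-shaped probability weight $\chi(j)$ on the range of $j$, with values $O(1/r)$ and increments $O(1/r^2)$. By summation by parts and the second relation, the total variation in $i$ of $\sum_j\chi(j)\partial_j\psi(i,j)$ is $O(\bar\varepsilon)$. By the third relation, $\sum_j\chi(j)\phi(i,j)$ is then within $O(r\bar\varepsilon)$ of an affine function of $i$. By the first, it differs from $\phi$ by $O(r\bar\varepsilon)$ in mean. The argument for $U_2$ is symmetric. □

*Proof of Theorem 2.* We show by induction on $l\le m$ that some $N$ with $|N-N^\circ|\le2nl$ satisfies
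$$\text{the mean of }V\text{ over }B(N,lk)\text{ is at most }4ln\delta.\tag{12}$$
For $l=0$ take $N^\circ$. Given (12) for some $l<m$, put $r=(l+1)k$ and $v=(4l+2)n\delta$. Run the fair game for $2n$ rounds from a uniform state $z_0$ of the box. By the definition of $\sigma$,
$$\mathbb EV(z_t)\le v\quad(t\le2n),\qquad\sum_{t<2n}\mathbb E\sigma(z_t)\le v.\tag{13}$$

Compare this with a *reference* process that draws its actions independently from $\lambda$. By (11), the total variation distance between the two is at most $Cnv$.

For $n<t\le2n$, let $\beta_t(N)$ be the reference probability of plays $N$ at step $t$. Let $\omega_N$ be the conditional law of the rewards. Call $N$ *typical* if $\beta_t(N)\ge1/(km^2)$. By Hoeffding's inequality, the other values have total mass $o(1/m)$. For typical $N$, arm $a$ has received $(\lambda_a+o(1))t$ new plays. Hence the four values $N'$ in $B^-(N,r)$ have $\beta_{t-1}(N')\ge c\beta_t(N)$.

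Each coordinate under $\omega_N$ is a uniform variable plus an independent binomial variable. For typical $N$ this has three consequences.

- The law $\omega_N$ is symmetric about the center.
- By the local limit theorem, $c/r^2\le\omega_N\le C/r^2$ on $B(N,r+5)$. The same holds for each $N'$.
- The mass outside $B(N,r)$ is at most $\frac1{100(l+1)}$. Indeed, given the centered binomial part $Z$, a coordinate leaves its range with probability at most $Z^2/(k^2\max\{1,2l\})$, and $\mathbb EZ^2\le n/2$.

Thus every state in $B(N,r)\cup B^-(N,r)$ has reference probability at least $c/(k^3m^4)$. By (8), its true probability agrees with the reference one up to a factor $1+o(1/m)$. By (13), at such a state
$$V+\delta\le Cvk^3m^4=o(1/n).$$
In particular, Lemma 10 applies.

Draw $t$ uniformly from $(n,2n]$, and draw $N$ from $\beta_t$ conditioned to be typical. The estimates above and (13) give $\mathbb E\bar\varepsilon\le Cv/n$, so $\mathbb E[r\bar\varepsilon]=o(v/m)$. For any fixed $C'$ and large $T$, some typical $N$ therefore satisfies
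$$\mathbb E_{\omega_N}[V\mid B(N,r)]+C'r\bar\varepsilon\le\Big(1+\frac1{4(l+1)}\Big)v\le4(l+1)n\delta.\tag{14}$$
An affine function has the same mean under all symmetric laws on $B(N,r)$. By Lemma 10, for large $C'$ the left side of (14) bounds the uniform mean of $V$. This completes the induction, which uses at most $2nm<T/2$ rounds.

At the last step $r=mk$, and (14) gives $r\bar\varepsilon=o(1)$. So $U_1$ is within $o(1)$ in mean of an affine function with slope one in $j$. Hence $|U_1|\ge r/8$ on a constant fraction of the box. Now (9) and (12) give $cm^2k^2/R\le4mn\delta$. Thus $m\le CR\delta$, contradicting (8). □

### Three or More Arms: Upper Bound

*Proof of Theorem 3.* Constants may depend on $K$, and we may assume that $T$ is large. Put
$$L=\lceil\sqrt T\rceil,\qquad n=\lfloor T^{1/(50K)}\rfloor,\qquad d=\lceil T^{1/3}\rceil\,(1,\ 3n^2,\ -1-3n^2).$$
We describe a controller with a memory value $i\in\{0,\dots,M-1\}$, where $M\le(2n)^{3K}$ and initially $i=0$. Note that $Mn^2\|d\|=o(L)$.

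An epoch consists of a *play phase* of $nL$ rounds and $K$ *write phases* of $3L$ rounds each. The time determines the phase and the position within it. Between phases we maintain
$$(N(1),N(2),N(3))\equiv i\,d,\qquad N(a)\equiv0\ \ (a>3)\pmod L.$$

*Play phase.* The memory specifies a distribution $p$ whose entries are positive multiples of $1/n$. The controller plays each arm $a$ exactly $nLp_a$ times, in uniformly random order. Except with total probability $O(1/T)$, after $s$ rounds of any play phase each arm has been played within $T^{0.27}$ of $sp_a$ times. We claim that on this event the counts determine $i$.

Suppose $i\ne i'$, with distributions $p,p'$, were both consistent with the counts. Choose a non-zero $w\in\mathbb Z^3$ with $\|w\|_\infty\le n^2$ that is orthogonal to the first three coordinates of both $p$ and $p'$. This is where a third arm is needed. Since $p>0$, the vector $w$ is not a multiple of $(1,1,1)$, so $w\cdot d\ne0$.

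The number $|(i-i')\,w\cdot d|$ therefore lies between $T^{1/3}$ and $o(L)$. Consistency would put it within $O(n^2T^{0.27})=o(T^{1/3})$ of a multiple of $L$, which is impossible. Once $i$ is known, the residues give the plays remaining in the phase, and hence the distribution of the next action.

*Write phase.* In the $a$-th write phase the memory changes from $i$ to a value $j$ determined by $i$ and $S(a)$. Order arms $1,2,3$ so that $a$ is not first. In this order, play each arm $b$ exactly $L+(j-i)d_b$ times. This restores the invariant with value $j$.

The counts again determine each action. In the first half of the phase the third arm is untouched, so its residue gives $i$. The residue of the second arm tells whether it has started. If it has, we continue with it. If it has not, $S(a)$ is unchanged, so we can compute $j$ and decide whether the first arm is finished. In the second half, the residue of the first arm gives $j$. The residue of the second arm then tells whether to move on to the third.

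So a count-based algorithm agrees with the controller except with probability $O(1/T)$.

*Learning.* The memory holds $p$, the latest readings $\lfloor S(a)/L\rfloor\bmod2n$, and their differences from the previous readings modulo $2n$. The difference for arm $a$ equals its reward in the play phase divided by $L$, up to $O(1)$.

Let $\bar r^a$ be the average of $r_t^a$ over the play phase. With $s$ rounds left, the conditional probability of arm $a$ differs from $p_a$ by at most $s^{-1/2}$ in expectation. So, even against an adaptive adversary, the reward collected from arm $a$ is $nLp_a\bar r^a$ up to an expected absolute error $O(\sqrt{nL})$.

Divide the stored difference by $np_a$ and clip it to $[0,1]$. If $p_a\ge\frac12n^{-1/2}$, the resulting estimate satisfies $\mathbb E|\hat r^a-\bar r^a|=O(n^{-1/2})$.

In the last write phase, update $p$ by projected gradient ascent (Zinkevich, 2003). That is, project $p+n^{-1/2}\hat r$ onto the distributions with entries at least $n^{-1/2}$, and round to multiples of $1/n$. Start from a rounded uniform distribution. For any $p^*$ in the set onto which we project, the new value $p^+$ satisfies
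$$\|p^+-p^*\|^2\le\|p-p^*\|^2-2n^{-1/2}\,\hat r\cdot(p^*-p)+O(1/n).$$
Take $p^*$ within $O(n^{-1/2})$ of the comparator arm and sum over epochs. The write phases cost $O(T/n)$, so
$$R_T=O\big(T/\sqrt n+n^{3/2}L\big)=O\big(T^{1-1/(100K)}\big).\qquad\square$$

### Oblivious Adversary

*Proof of Theorem 4.* Let $n=\lfloor T/3\rfloor$ and $\epsilon=10^{-3}$. As before, we may assume that $n$ is large. Suppose the regret is at most $\epsilon^2n$ on every fixed binary sequence. The same bound then holds for random sequences and, by padding with zeros, for shorter ones.

In game A the rewards are independent Bernoulli, with means $(1,1-\epsilon)$ for $n$ rounds and $(0,\frac14)$ for the next $2n$ rounds. The regret against arm 1 at time $n$ and against arm 2 at time $3n$ gives
$$\mathbb EN_n(2)\le\epsilon n,\qquad\mathbb E[N_{3n}(1)-N_n(1)]\le8\epsilon n.$$
With probability at least $0.8$, both of these counts are at most $n/10$ and the last $2n$ rewards of arm 2 sum to at most $0.6n$. On this event, for $n\le t\le3n$,
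$$S_t(1)\ge0.9n,\qquad S_t(2)\le0.7n,\qquad0.9n\le N_t(1)\le1.1n.$$
Game B exchanges the arms, and the mirrored statements hold in it with probability at least $0.8$.

Couple the games by a common uniform variable in each round, playing arm 1 when it is below $\pi_1$. When both events occur, $N_t(1)$ is larger in A at time $n$ and larger in B at time $3n$. So in some intermediate round the numbers of plays agree, A plays arm 2, and B plays arm 1. But A has the larger $S(1)$ and the smaller $S(2)$. This contradicts monotonicity. □

### Stochastic Regime with a Contaminated Beginning

*Proof of Theorem 5.* The action is a function of $t$ and $W$, so the algorithm is count-based. Assume that $q$ is large. Each play moves $W$ by between $1$ and $1+1/q$, upward for arm 1 and downward for arm 2. Whatever the rewards, step 2 of epoch $j$ therefore ends within distance $2$ of a multiple $lq^3$ with $l\equiv j+1\pmod2$. In the next epoch, step 2 pushes $W$ away from this multiple.

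Consider an epoch that begins after round $\tau$, and let $\Delta$ be the gap between the means. Step 1 moves $W$ toward the side of the better arm by $q\Delta$ on average, with variance at most $1/2$. By Chebyshev's inequality, $W$ fails to end on that side with probability at most $\min\{1,C/(q\Delta)^2\}$. Otherwise step 2 plays the better arm in all but $O(q^2)$ rounds.

The regret of the epoch is thus $O(q^2)$. There are at most $q$ epochs, and the one containing round $\tau$ costs $O(q^3)$. □

## 5. Discussion

The sufficient statistics of the stochastic model are not enough for root-$T$ regret against an adaptive adversary. With two arms they are not enough for sublinear regret. An algorithm that is near-optimal in both regimes must therefore remember something that the stochastic likelihood discards.

Three questions remain open. The first is whether Theorem 1 holds against an oblivious adversary without monotonicity. The second is the correct exponent for $K\ge3$, where Theorems 2 and 3 leave a wide gap. The third is the effect of a hidden random seed that persists across rounds, which our definition excludes.
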